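# Twenty Questions with Noise and an Arbitrary Prior: Greedy Policies Are Bayes Optimal up to an Absolute Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the game of twenty questions with noisy answers, where the loss is the entropy of the posterior after $N$ questions. Jedynak, Frazier and Sznitman proved that if the prior has a density, then greedy questioning is optimal and gains the channel capacity at every step. We remove the assumption on the prior. For every prior, channel and horizon, the optimal reduction in entropy is within an absolute constant of $E\min\{\imath,S_N^*\}$, where $\imath$ is the self-information of the target and $S_N^*$ is an independent random walk determined by the channel. Every greedy policy attains this value up to an absolute constant, and so does a non-adaptive policy. The error vanishes with the total mass of the atoms, so the earlier theorem is a special case. We show that an error term is necessary for every channel. For symmetric channels we find the optimal value up to $O((\ln N)^2/\sqrt N)$, uniformly in the prior.

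*Keywords:* twenty questions; entropy loss; greedy policy; probabilistic bisection; discrete prior; information density

2020 Mathematics Subject Classification: Primary 62L05; Secondary 60G42, 90B40, 94A17

## 1. Introduction

A target $X^*\in\mathbb R^d$ is drawn from a known prior. We may ask $N$ questions of the form "Is $X^*\in A$?", and each answer passes through a memoryless noisy channel of capacity $C$. The aim is to minimize the expected entropy of the final posterior.

Jedynak, Frazier and Sznitman [9, Theorem 2] solved this problem for priors with a density. They showed that every policy that is optimal one step ahead is optimal over the whole horizon, and that it lowers the expected entropy by $NC$. One such policy is Horstein's probabilistic bisection [8]. They also pointed out that their argument does not readily extend to a discrete target. It needs a question of exactly the right posterior probability at each step, and such a question need not exist when there are atoms. Indeed, for a finite prior and a binary symmetric channel, deciding whether a single question can gain $C$ is the NP-complete partition problem.

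In this article we treat all priors. Let $\imath=-\ln p_0(\{X^*\})\in[0,\infty]$, where $p_0$ is the prior, and let $\alpha$ be the total mass of its atoms. Let $S_N^*$ be an independent sum of $N$ information densities of the channel, so that $ES_N^*=NC$. We prove that the optimal reduction in entropy, and the reduction achieved by any greedy policy, both equal
$$
E\min\{\imath,S_N^*\}+O\big(\alpha\ln(e/\alpha)\big).
$$
The implied constant does not depend on the prior, the dimension, the horizon or the channel. The case $\alpha=0$ gives the theorem of [9], and the case $\alpha=1$ covers every discrete target.

The extensions of [9] to several players [18] and several targets [6] work with continuous priors. For a finite prior, the closest result we know is that of Chen, Hassani, Karbasi and Krause [2]. They allow much more general families of tests and obtain a multiplicative guarantee. To secure a fixed fraction of the optimal information, their bound enlarges the budget of the greedy policy by a factor that grows with the noise and with the logarithm of the number of hypotheses. For twenty questions, our guarantee is additive and uses the same budget. Without noise, additive guarantees are known for the expected number of questions needed to identify the target [7, 3].

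The problem is also related to coding with feedback, where the criterion is usually the error probability or the expected length [1, 10, 20]. Comparing the information of a source with the information density of a channel is a standard idea there [11]. Wagner, Shende and Altuğ [19] view a feedback code as a controlled random walk, and show that feedback does not improve the term of order $\sqrt N$ when the capacity-achieving input is unique. We take the same view, but must control the walk to within a constant, uniformly over channels. This is the main difficulty, because for an asymmetric channel the policy can influence the variance of the walk.

Sec. 2 formulates the problem. Sec. 3 bounds the value of every policy. Sec. 4 analyzes greedy and non-adaptive policies, and contains the main result, Theorem 3. Sec. 5 finds the constant term for symmetric channels, and Sec. 6 concludes.

## 2. Formulation of the problem

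Logarithms are natural. The letter $K$ denotes an absolute constant, and $K_f$ a constant depending only on the channel. Both may change from line to line. We write $E[\,\cdot\,;B]$ for an expectation restricted to an event $B$, $D$ for the Kullback–Leibler divergence, and $H_b$ for the binary entropy function.

The prior $p_0$ is any Borel probability measure on $\mathbb R^d$. Set
$$
\imath=-\ln p_0(\{X^*\}),\qquad \alpha=P(\imath<\infty),\qquad \bar\alpha=\alpha\ln(e/\alpha)\in[\alpha,1],
$$
with $\bar\alpha=0$ when $\alpha=0$.

Fix $N\ge1$. A policy $\pi$ chooses sets $A_n$, $0\le n<N$, such that $1_{\{x\in A_n\}}$ is a measurable function of $x$ and the answers $Y_1,\dots,Y_n$. Let $Z_n=1_{\{X^*\in A_n\}}$, and let
$$
\mathcal F_n=\sigma(Y_1,\dots,Y_n),\qquad \mathcal G_n=\sigma(X^*,Y_1,\dots,Y_n).
$$
Given $\mathcal G_n$, the answer $Y_{n+1}$ has density $f_{Z_n}$ with respect to a $\sigma$-finite measure on a standard Borel space. We assume only that $f_0$ and $f_1$ define different laws. We write $p_n$ for the posterior, $m_n=\max_x p_n(\{x\})$ for the mass of its largest atom, and $u_n=p_n(A_n)$.

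The value of a policy and the optimal value are
$$
I_N(\pi)=I(X^*;Y_1,\dots,Y_N),\qquad I_N^*=\sup_\pi I_N(\pi).
$$
If $p_0$ has finite discrete or differential entropy, then $E[H(p_N)]=H(p_0)-I_N(\pi)$. Maximizing $I_N$ is therefore the problem of [9], in a form that makes sense for every prior.

Let $q_u=uf_1+(1-u)f_0$. A question of posterior probability $u$ yields the information
$$
\varphi(u)=uD(f_1\|q_u)+(1-u)D(f_0\|q_u).
$$
This function is continuous and vanishes at $0$ and $1$. On $(0,1)$,
$$
\varphi'(u)=D(f_1\|q_u)-D(f_0\|q_u),\qquad -\varphi''(u)=\int\frac{(f_1-f_0)^2}{q_u}>0 .
$$
Hence $\varphi$ has a unique maximizer $u^*$. With $q=q_{u^*}$ and $C=\varphi(u^*)$, we have $D(f_0\|q)=D(f_1\|q)=C$. Define
$$
S_n=\sum_{k<n}\ln\frac{f_{Z_k}}{q}(Y_{k+1}),\qquad L_n=\prod_{k<n}\frac{q_{u_k}}{q}(Y_{k+1}).
$$
Under every policy, $S_n-nC$ is a $(\mathcal G_n)$-martingale. Let $Q$ be the law under which the answers are i.i.d. with density $q$. Then $L_N$ is the density of the true law of the answers with respect to $Q$.

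**Lemma 1.** *Let $i_n=S_n-\ln L_n$. Then $i_n$ is a $(\mathcal G_n)$-submartingale, $I_N(\pi)=Ei_N$, and $i_n=\imath+\ln p_n(\{X^*\})$ on $\{\imath<\infty\}$. Moreover, if $B$ is an event and $\rho$ is a bounded function of the answers with $E_Qe^\rho\le\kappa$, then*
$$
E[\rho-\ln L_N;B]\le P(B)\ln\frac{\kappa}{P(B)}. \tag{1}
$$

*Proof.* Both $S_n$ and $\ln L_n$ are integrable, since they are bounded above, $Ee^{-S_n}\le1$ and $EL_n^{-1}\le1$. By Bayes' formula, $i_n=\ln\frac{dp_n}{dp_0}(X^*)$. Given $\mathcal G_n$, its next increment has mean $D(f_{Z_n}\|q_{u_n})\ge0$. Finally $E[e^\rho/L_N]\le\kappa$, and Jensen's inequality under $P(\cdot\mid B)$ gives (1). ∎

Let $S_N^*$ be independent of $X^*$ and have the law that $S_N$ would have if the $Z_n$ were i.i.d. Bernoulli$(u^*)$. Let $V$ be the variance of one of its increments. The quantity that will replace $NC$ is
$$
\Gamma_N=E\min\{\imath,S_N^*\}.
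$$

## 3. Entropy Loss and the Information Random Walk

In this section we show that no policy gains more than $\Gamma_N+K\bar\alpha$. We first express the channel estimates we need through one parameter $\chi$. We then compare $S_N$ with $S_N^*$, at the price of a penalty for unbalanced inputs.

### 3.1. Estimates for the channel

Set
$$
h=\frac{f_1-f_0}{q},\qquad \chi=\int qh^2,\qquad\text{so that}\qquad q_u=q\,\big(1+(u-u^*)h\big).
$$
The bound on $u^*$ below is due to Majani and Rumsey [13]. We include a short proof.

**Lemma 2.**

(a) *We have $1/e\le u^*\le1-1/e$. Hence $f_z\le eq$, $|h|\le e$ and $\chi\le e^2$.*

(b) *For $u\in(0,1)$ and $v\in[0,1]$,*
$$
-\varphi''(u)\le\frac{\chi}{u(1-u)},\qquad D(q_v\|q_u)\ge\frac{\chi(u-v)^2}{2e},\qquad C-\varphi(v)=D(q_v\|q)\le\chi(v-u^*)^2 .
$$
*In particular, $\chi/(8e)\le C\le\chi$.*

(c) *Under $q_u$, the function $h$ has mean $\chi(u-u^*)$ and second moment at most $e\chi$.*

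(d) *If $Y\sim f_z$, then $\xi^z=\ln(f_z/q)(Y)-C$ has mean zero, and its second and fourth moments are at most $K\chi$.*

*Proof.* The identity $vD(f_1\|q_u)+(1-v)D(f_0\|q_u)=\varphi(v)+D(q_v\|q_u)$ gives
$$
D(q_v\|q_u)=\varphi(u)+(v-u)\varphi'(u)-\varphi(v)=\int_u^v(v-s)(-\varphi''(s))\,ds. \tag{2}
$$
The ratio $q_s/q$ lies between $s/u^*$ and $(1-s)/(1-u^*)$. Thus $-\varphi''(s)\le\chi u^*/s$ for $s\le u^*$, and the reverse inequality holds for $s\ge u^*$. Applying (2) with $u=u^*$ and $v=1,0$ yields
$$
\chi u^*\big(\ln(1/u^*)-1+u^*\big)\le C\le\chi (u^*)^2.
$$
So $u^*\ge1/e$, and exchanging $f_0$ and $f_1$ completes (a).

Next, $s(1-s)q\le q_s\le eq$, so $\chi/e\le-\varphi''(s)\le\chi/(s(1-s))$. Part (b) follows from this, from (2), and from the fact that $D$ is at most the chi-square divergence. Part (c) follows from $\int qh=0$ and $q_u\le eq$.

For (d), use $t|\ln t|^r\le K(t-1)^2$ for $0\le t\le e$ and $r=2,4$. Put $t=f_z/q$, integrate against $q$, and recall that $C\le\chi\le e^2$. ∎

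We will use the Bernstein–Freedman inequality [4]. Suppose martingale differences are bounded in absolute value by $b$, and their conditional variances sum to at most $v$. Then the largest absolute partial sum exceeds $s$ with probability at most $2\exp(-s^2/(2v+2bs/3))$.

In particular, consider $\ell$ differences bounded by $2e$, each with conditional variance at most $e\chi$. If $U$ is their largest absolute partial sum divided by $\sqrt{\chi\ell}$, then
$$
P\big(\min\{U,\sqrt{\chi\ell}\}>t\big)\le2e^{-t^2/10},\qquad t\ge0. \tag{3}
$$

### 3.2. A comparison inequality

An *input sequence* is an adapted $\{0,1\}$-valued process $(Z_n)$ on a filtered space, together with an adapted process $(Y_n)$, such that $Y_{n+1}$ has density $f_{Z_n}$ given the past. The sum $S_N$ is defined as before.

We divide time into blocks that shrink toward the horizon. Let $J=\lfloor\log_2N\rfloor$, $k_j=\lfloor N2^{-j}\rfloor$ and $n_j=N-k_j$. For $0\le j\le J$, block $j$ is $\{n_j,\dots,n_{j+1}-1\}$. Its length $\ell_j=\lceil k_j/2\rceil$ satisfies
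$$
\ell_j\le N2^{-j},\qquad \ell_j\le k_{j+1}+1,\qquad \ell_J=1,\qquad \ell_j\le3\ell_{j+1}\quad(j<J).
$$
Let $T_z(j)$ be the number of times $n$ in block $j$ with $Z_n=z$. With $\omega_1=u^*$ and $\omega_0=1-u^*$, define the imbalance
$$
W_j=\sqrt{\chi/\ell_j}\;\big|T_z(j)-\omega_z\ell_j\big|\le\sqrt{\chi\ell_j},
$$
which does not depend on $z$. The penalty is
$$
R=\sum_{j=0}^Jg_j(W_j),\qquad g_j(t)=t^{3/2}1_{\{t>\lambda_j\}},\qquad \lambda_j=2^{j/4}.
$$
For $s,t\ge0$,
$$
g_j(t)\le\lambda_j^{-1/2}t^2,\qquad g_j(s+t)\le g_j(2s)+g_j(2t),\qquad \sum_j\lambda_j^{-1/2}\le K. \tag{4}
$$

**Proposition 1.** *For every input sequence and every $a\in\mathbb R$,*
$$
E\min\{a,S_N-R\}\le E\min\{a,S_N^*\}+K, \tag{5}
$$
$$
E\min\{a,S_N\}\ge E\min\{a,S_N^*\}-K(1+ER). \tag{6}
$$

*Proof.* Put $b=a-NC$ and $M_n=S_n-nC$, so that $\min\{a,S_N\}=a-(b-M_N)^+$. Let $M^0$ and $M^1$ be independent random walks started at zero, with increments distributed as $\xi^0$ and $\xi^1$. By Lemma 2(d),
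$$
E(M^z_k)^2\le K\chi k,\qquad \mu_z(k):=E(M^z_k)^4\le K(\chi k+\chi^2k^2).
$$
For a pair $w=(w_0,w_1)$ of non-negative integers, define
$$
\Phi(w,s)=E\big(b-s-M^0_{w_0}-M^1_{w_1}\big)^+ .
$$
We write $\mathbf e_0,\mathbf e_1$ for the two unit pairs.

*Step 1: properties of $\Phi$.* By definition, $E\Phi(w,s+\xi^z)=\Phi(w+\mathbf e_z,s)$. We claim that
$$
0\le\Phi(w+\mathbf e_z,s)-\Phi(w,s)\le K\sqrt{\chi/(w_z+1)}. \tag{7}
$$
The lower bound is Jensen's inequality. For the upper bound, condition on $M^{1-z}$ and set $k=w_z+1$. If $F$ is convex and 1-Lipschitz, with right derivative $F'$, then convexity and exchangeability give
$$
E\big[F(M^z_k)-F(M^z_{k-1})\big]\le E\big[(M^z_k-M^z_{k-1})F'(M^z_k)\big]=\frac1kE\big[M^z_kF'(M^z_k)\big]\le K\sqrt{\chi/k}.
$$

We also claim that for integers $\delta\ge1$ and reals $\rho>0$,
$$
\Phi(w+\delta\mathbf e_z,s)\le\Phi(w,s-\rho)+\rho^{-3}\min\big\{\mu_z(\delta),\ (\delta/w_z)^4\mu_z(w_z)\big\}, \tag{8}
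$$
where the second entry is omitted if $w_z=0$. We use $(x+y)^+\le(x+\rho)^++y^4/\rho^3$. For the first entry, take $y=M^z_{w_z}-M^z_{w_z+\delta}$. For the second, exchangeability gives
$$
M^z_{w_z+\delta}=E\big[(1+\delta/w_z)M^z_{w_z}\,\big|\,M^z_{w_z+\delta}\big].
$$
By Jensen's inequality we may therefore replace $M^z_{w_z+\delta}$ with $(1+\delta/w_z)M^z_{w_z}$, and then take $y=-(\delta/w_z)M^z_{w_z}$.

*Step 2: one block.* Fix a block, two pairs $w,c$ of non-negative integers, and a bounded random variable $s$ known at the start of the block. Let $t(n)$ be the pair counting the inputs $0$ and $1$ used in the block before time $n$. Consider
$$
\Phi\big(w+(c-t(n))^+,\,M_n-s\big), \tag{9}
$$
with the positive part taken in each coordinate. Suppose $Z_n=z$. If $t_z(n)<c_z$, the next increment of (9) has conditional mean zero. Otherwise, by (7), its conditional mean lies in $[0,K\sqrt{\chi/(w_z+1)}]$.

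We will use two choices of $c$. Let $r_j=\lambda_j\sqrt{\ell_j/\chi}$, and note that $1\le3r_j$. Set
$$
c_z^+(j)=\lceil\omega_z\ell_j+r_j\rceil,\qquad c_z^-(j)=\max\{0,\lfloor\omega_z\ell_j-r_j\rfloor\},\qquad w^\pm(j)=\sum_{i=j}^Jc^\pm(i),
$$
with $w^\pm(J+1)=(0,0)$. We have $w_z^+(0)\ge N/e$ and
$$
0\le w_z^+(0)-w_z^-(0)\le8\sum_jr_j\le K\sqrt{N/\chi}.
$$
Summing (7) therefore gives
$$
0\le\Phi(w^+(0),0)-\Phi(w^-(0),0)\le K\sqrt\chi\sum_z\Big(\sqrt{w_z^+(0)}-\sqrt{w_z^-(0)}\Big)\le K. \tag{10}
$$

*Step 3: an upper bound.* Apply Step 2 to block $j$ with $w=w^+(j+1)$, $c=c^+(j)$ and $s=0$. Here $w_z+1\ge k_{j+1}/e+1\ge\ell_j/e$. The number of steps with input $z$ and non-zero drift is at most
$$
(T_z(j)-c_z^+(j))^+\le(W_j-\lambda_j)^+\sqrt{\ell_j/\chi}\le g_j(W_j)\sqrt{\ell_j/\chi}.
$$
Since $\Phi$ is non-decreasing in its first argument,
$$
E\Phi(w^+(j+1),M_{n_{j+1}})\le E\Phi(w^+(j),M_{n_j})+KEg_j(W_j).
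$$
Summing over $j$, we obtain
$$
E(b-M_N)^+\le\Phi(w^+(0),0)+K\,ER. \tag{11}
$$

*Step 4: a lower bound.* Apply Step 2 with $w=w^-(j+1)$, $c=c^-(j)$ and $s=R_j:=\sum_{i<j}g_i(W_i)$. Since (9) is a submartingale,
$$
E\Phi(w^-(j),M_{n_j}-R_j)\le E\Phi\big(w+(c-T(j))^+,M_{n_{j+1}}-R_j\big).
$$
The inequality $T_z(j)<\omega_z\ell_j$ holds for at most one $z$. So if $(c-T(j))^+$ is non-zero, it equals $\delta\mathbf e_z$ for one $z$, and then
$$
W_j>\lambda_j\ge1,\qquad \chi\ell_j>1,\qquad \delta\le\min\big\{\ell_j,\ W_j\sqrt{\ell_j/\chi}\big\}.
$$
We check that in this event the minimum in (8) is at most $KW_j^4$.

- Suppose $w_z\ge\ell_j/(6e)$. Then $\chi w_z\ge1/(6e)$, so the second entry is at most $K\delta^4\chi^2/w_z^2\le KW_j^4$.
- Suppose $w_z<\ell_j/(6e)$. If $j=J$, then $\chi\ell_j\le e^2$. If $j<J$, then
$$
\ell_{j+1}/e-4r_{j+1}\le c_z^-(j+1)\le w_z<\ell_{j+1}/(2e),
$$
which gives $\sqrt{\chi\ell_{j+1}}<8e\lambda_{j+1}$. In both cases $\chi\ell_j\le K\lambda_j^2\le KW_j^2$, so the first entry is at most $KW_j^4$.

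Now use (8) with $\rho=g_j(W_j)=W_j^{3/2}$. Its error term is at most $KW_j^{-1/2}\le K\lambda_j^{-1/2}$. When $(c-T(j))^+=0$, use instead that $\Phi$ is non-increasing in its second argument. We obtain
$$
E\Phi(w^-(j),M_{n_j}-R_j)\le E\Phi(w^-(j+1),M_{n_{j+1}}-R_{j+1})+K\lambda_j^{-1/2}.
$$
Summing over $j$ gives
$$
\Phi(w^-(0),0)\le E(b-M_N+R)^++K. \tag{12}
$$

*Step 5: conclusion.* For i.i.d. Bernoulli$(u^*)$ inputs, $EW_j^2=\chi u^*(1-u^*)\le K$, so $ER\le K$ by (4). For these inputs, (10)–(12) show that both $\Phi(w^+(0),0)$ and $\Phi(w^-(0),0)$ are within $K$ of $E(a-S_N^*)^+$. For a general input sequence, (12) now gives (5), and (11) gives (6). ∎

### 3.3. An upper bound for all policies

An imbalance in the inputs is visible in the answers. This allows us to charge the penalty $R$ to the policy by tilting $Q$. Auxiliary output laws are a standard tool for converse bounds [14], and non-product laws are used for this purpose in [17].

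**Theorem 1.** *For every prior, channel and horizon, $I_N^*\le\Gamma_N+K\bar\alpha$.*

*Proof.* Fix a policy. Let $U_j$ be the largest absolute partial sum of the $h(Y_{n+1})$ over block $j$, divided by $\sqrt{\chi\ell_j}$. Put
$$
\hat U_j=\min\{U_j,\sqrt{\chi\ell_j}\},\qquad U_j'=\frac1{\sqrt{\chi\ell_j}}\Big|\sum_{n=n_j}^{n_{j+1}-1}\big(h(Y_{n+1})-\chi(Z_n-u^*)\big)\Big|.
$$
Since $W_j\le U_j+U_j'$ and $W_j\le\sqrt{\chi\ell_j}$, we have $W_j\le\hat U_j+U'_j$. By (4),
$$
R\le\hat R+R',\qquad \hat R=\sum_jg_j(2\hat U_j),\qquad R'=\sum_jg_j(2U_j').
$$
Lemma 2(c) gives $E[(U_j')^2\mid X^*]\le e$, and hence $E[R'\mid X^*]\le K$.

Under $Q$, the $\hat U_j$ are independent and satisfy (3). Since $e^{g_j(t)}\le1+\lambda_j^{-1}t\,e^{t^{3/2}}$, we get
$$
E_Qe^{\hat R}\le\prod_j(1+K/\lambda_j)\le K.
$$

We now bound $i_N$ on three events. On $\{\imath=\infty\}$, inequality (1) with $\rho=0$ gives
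$$
E[i_N;\imath=\infty]\le(1-\alpha)NC-(1-\alpha)\ln(1-\alpha)\le(1-\alpha)NC+\alpha.
$$
The event $B=\{S_N-\hat R<\imath<\infty\}$ has probability at most $\alpha$. So (1) with $\rho=\hat R$ gives
$$
E[i_N;B]\le E[S_N-\hat R;B]+K\bar\alpha.
$$
On the remaining event we use $i_N\le\imath$. Adding these bounds and using $\hat R\ge R-R'$, we find
$$
I_N(\pi)\le(1-\alpha)NC+E\big[\min\{\imath,S_N-R\};\imath<\infty\big]+K\bar\alpha.
$$
Finally, apply (5) conditionally on $X^*=x$ for each atom $x$, with $a=-\ln p_0(\{x\})$. ∎

## 4. Near-Optimal Policies

We now give two kinds of policies that match Theorem 1. They correspond to the probabilistic bisection policy and the dyadic policy of [9].

### 4.1. Greedy policies

A *threshold question* is an initial segment of $\mathbb R^d$ in the lexicographic order. For $d=1$, the non-trivial ones are $(-\infty,x)$ and $(-\infty,x]$. Taking quantiles one coordinate at a time shows that, for each $t\in(0,1)$, some threshold question $A$ satisfies
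$$
|p_n(A)-t|\le m_n/2. \tag{13}
$$

We call a policy *greedy* if, at each step, $\varphi(u_n)\ge\varphi(p_n(A))$ for every threshold question $A$. This includes any policy that maximizes the one-step information over all Borel sets, or over any class containing the threshold questions, however ties are broken. For $d=1$ it includes the following form of probabilistic bisection: take a $u^*$-quantile $x$ of $p_n$, and ask the more informative of $(-\infty,x)$ and $(-\infty,x]$.

A greedy policy falls noticeably short of capacity only when the posterior has a large atom. The next lemma limits how long such an atom can remain undecided. Its proof uses the function
$$
\psi(t)=-(1-t)\ln(1-t),
$$
which is concave and satisfies $t(1-t)\le\psi(t)\le t$. The sum of $\psi$ over the atoms of a distribution is called its extropy [12]. A related potential, the sum of the squared posterior masses, is used in [21] for variable-length codes.

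**Lemma 3.** *Under a greedy policy, $(u_n-u^*)^2\le em_n^2/2$, and*
$$
\chi\sum_{n<N}E\big[m_n^2(1-m_n)\big]\le K\alpha .
$$

*Proof.* By (13) with $t=u^*$ and Lemma 2(b),
$$
\chi(u_n-u^*)^2/(2e)\le C-\varphi(u_n)\le\chi m_n^2/4.
$$
This is the first claim.

For the second, each $\psi(p_n(\{x\}))$ is a non-negative $(\mathcal F_n)$-supermartingale, and the sum over atoms is at most $\alpha$ at time $0$. Condition on $\mathcal F_n$, write $m=m_n$ and $u=u_n$, and suppose $0<m<1$. Let $x$ be an atom of mass $m$. It suffices to show that the expected decrease $\Delta$ of the term belonging to $x$ is at least $\chi m^2(1-m)/K$.

By concavity, $\varphi(s)\ge C\min\{s,1-s\}$. So (13) with $t=1/2$ gives
$$
\varphi(u)\ge C(1-m)/2\ge\chi(1-m)/(16e). \tag{14}
$$
In particular $0<u<1$. Let $v=p_n(A_n\setminus\{x\})/(1-m)$. Bayes' formula gives $1-p_{n+1}(\{x\})=(1-m)(q_v/q_u)(Y_{n+1})$, and hence
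$$
\Delta=(1-m)D(q_v\|q_u). \tag{15}
$$

Suppose $x\in A_n$; the other case follows by exchanging the two inputs. Put $t=1-v$. Then $1-u=(1-m)t$ and $u-v=mt$, so
$$
\Delta\ge\chi m^2(1-m)t^2/(2e). \tag{16}
$$
We need a second bound for small $t$. The chain rule gives
$$
\varphi(u)=mD(f_1\|q_u)+\Delta+(1-m)\varphi(v).
$$
The bound on $-\varphi''$ in Lemma 2(b) implies $\varphi(v)\le\chi H_b(t)$. Together with (2) and $m\le u$, it also implies
$$
mD(f_1\|q_u)\le\chi u\ln(1/u)\le\chi(1-m)t.
$$
By (14), therefore,
$$
\Delta\ge\chi(1-m)\Big(\frac1{16e}-t-H_b(t)\Big). \tag{17}
$$
Choose an absolute $t_0>0$ such that $t+H_b(t)\le1/(32e)$ on $[0,t_0]$. Use (17) for $t\le t_0$ and (16) for $t>t_0$. ∎

**Theorem 2.** *Every greedy policy satisfies $I_N(\pi)\ge\Gamma_N-K\bar\alpha$.*

*Proof.* Let $\tau$ be the first $n\le N$ with $p_n(\{X^*\})>1/2$, and let $\tau=\infty$ if there is none. This is a $(\mathcal G_n)$-stopping time, and $P(\tau\le N)\le\alpha$.

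Define a new input sequence that agrees with the original one for $n<\tau$. For $n\ge\tau$, it uses the inputs $\lfloor(n+1)u^*\rfloor-\lfloor nu^*\rfloor$, with fresh outputs. Denote its sum, imbalances and penalty by $\tilde S_N$, $\tilde W_j$ and $\tilde R$. By Lemma 1 and optional stopping,
$$
I_N(\pi)\ge Ei_{\tau\wedge N}\ge E\min\{\imath,\tilde S_N\}-\alpha\ln2-E[\ln L_N;\tau>N]. \tag{18}
$$

To bound these terms, put
$$
b_n=1_{\{m_n\le1/2\}},\qquad b_n'=1_{\{m_n>1/2,\ p_n(\{X^*\})\le1/2\}}.
$$
The first is $\mathcal F_n$-measurable, the second is $\mathcal G_n$-measurable, and $b_n+b_n'=1$ for $n<\tau$. Also,
$$
E[b'_n\mid\mathcal F_n]=(1-m_n)1_{\{m_n>1/2\}}\le4m_n^2(1-m_n).
$$
Lemma 3 thus gives
$$
\Xi:=\chi\sum_{n<N}E\big[b_n(u_n-u^*)^2+b_n'\big]\le K\alpha. \tag{19}
$$

*The last term of (18).* On $\{\tau>N\}$ we have $\ln L_N\le\Lambda+\Lambda'$, where
$$
\Lambda=\sum_{n<N}b_n(u_n-u^*)h(Y_{n+1}),\qquad \Lambda'=\sum_{n<N}b_n'(u_n-u^*)h(Y_{n+1}).
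$$
Take the Doob decomposition of $\Lambda$ in $(\mathcal F_n)$ and that of $\Lambda'$ in $(\mathcal G_n)$. By Lemma 2(c), the predictable parts are
$$
\chi\sum_{n<N} b_n(u_n-u^*)^2\qquad\text{and}\qquad\chi\sum_{n<N} b_n'(u_n-u^*)(Z_n-u^*).
$$
Each has $L^1$ norm at most $\Xi$. Each martingale part $M$ has mean zero and satisfies $EM^2\le e\Xi$, so
$$
E[M;\tau>N]=-E[M;\tau\le N]\le\sqrt{e\Xi\alpha}.
$$
By (19), $E[\ln L_N;\tau>N]\le K\alpha$.

*The first term of (18).* The times $n\ge\tau$ contribute at most $\sqrt{\chi/\ell_j}\le e$ to $\tilde W_j$. For the earlier times, write
$$
\chi(Z_n-u^*)=\big[\chi(Z_n-u^*)-h(Y_{n+1})\big]+\big[h(Y_{n+1})-\chi(u_n-u^*)\big]+\chi(u_n-u^*).
$$
Sum each of the three terms over the times $n<\tau$ in block $j$, and divide by $\sqrt{\chi\ell_j}$. Call the absolute values of the results $G_1,G_2,G_3$. Since $\tilde W_j\le\sqrt{\chi\ell_j}$,
$$
\tilde W_j\le e+G_1+\hat G_2+G_3,\qquad \hat G_2=\min\{G_2,\sqrt{\chi\ell_j}\}.
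$$

The first sum is a stopped $(\mathcal G_n)$-martingale, so $E[G_1^2\mid X^*]\le e$. The second is bounded by the largest absolute partial sum of an $(\mathcal F_n)$-martingale to which (3) applies. Hence
$$
E[\hat G_2^2;\imath<\infty]\le\int_0^\infty\min\{\alpha,2e^{-t/10}\}\,dt\le K\bar\alpha.
$$
By the Cauchy–Schwarz inequality, $EG_3^2\le\Xi$.

It follows that $E[\tilde W_j^2;\imath<\infty]\le K\bar\alpha$, and then $E[\tilde R;\imath<\infty]\le K\bar\alpha$ by (4). Apply (6) conditionally on each atom, and use $E[\tilde S_N;\imath=\infty]=(1-\alpha)NC$. This gives $E\min\{\imath,\tilde S_N\}\ge\Gamma_N-K\bar\alpha$, and (18) completes the proof. ∎

### 4.2. A non-adaptive policy

We combine the dyadic construction of [9] with random coding [16]. By repeatedly splitting the atomless part of $p_0$, choose sets whose indicators are i.i.d. Bernoulli$(u^*)$ given $\imath=\infty$. Then place each atom in each $A_n$ independently with probability $u^*$. We call this the *random design*.

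**Proposition 2.** *Some non-adaptive policy satisfies $I_N(\pi)\ge\Gamma_N-\alpha\ln2$.*

*Proof.* Expectations here include the choice of the design, so $(\imath,S_N)$ has the law of $(\imath,S_N^*)$. Write $Y$ and $Z$ for the vectors of answers and inputs. For each design,
$$
L_N=1-\alpha+\sum_{x}\zeta_x,\qquad \zeta_x=p_0(\{x\})\prod_{n<N}\frac{f_{1_{\{x\in A_n\}}}}{q}(Y_{n+1}), \tag{20}
$$
where $x$ runs over the atoms. Put $\zeta=e^{S_N-\imath}$. This equals $\zeta_{X^*}$ if $X^*$ is an atom, and is zero otherwise.

Given $(X^*,Z,Y)$, each $\zeta_x$ with $x\ne X^*$ has mean $p_0(\{x\})$. Jensen's inequality gives
$$
E[i_N\mid X^*,Z,Y]\ge S_N-\ln(1+\zeta). \tag{21}
$$
The right side is at least $\min\{\imath,S_N\}-1_{\{\imath<\infty\}}\ln2$. Some design does at least as well as the average. ∎

### 4.3. The optimal value

We can now state the main result.

**Theorem 3.** *There is an absolute constant $K$ such that, for every channel, every prior on $\mathbb R^d$, every $N\ge1$ and every greedy policy $\pi$,*
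$$
\Gamma_N-K\alpha\ln\frac e\alpha\ \le\ I_N(\pi)\ \le\ I_N^*\ \le\ \Gamma_N+K\alpha\ln\frac e\alpha .
$$
*The same bounds hold for some non-adaptive policy. In particular, if the prior is discrete with finite entropy, then the minimal expected posterior entropy and the expected posterior entropy under any greedy policy are both within $K$ of $E(\imath-S_N^*)^+$.*

*Proof.* Combine Theorem 1, Theorem 2 and Proposition 2. For a discrete prior, $H(p_0)=E\imath$, so $H(p_0)-\Gamma_N=E(\imath-S_N^*)^+$. ∎

If the prior has no atoms, then $\Gamma_N=NC$, the error terms vanish, and the greedy policies are those with $p_n(A_n)=u^*$. This is Theorem 2 of [9].

For discrete priors, the natural guess $\min\{H(p_0),NC\}$ can be far from the optimal value. Give mass $1/2$ to one point, and spread the rest evenly over about $e^{2NC}$ points. Then $H(p_0)\approx NC$, while $\Gamma_N\le(NC+\ln2)/2$.

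The value also has a Gaussian form. Suppose $V>0$, and let $G$ be an independent standard normal variable. By the mean central limit theorem [5], the Wasserstein-1 distance between $S_N^*$ and $NC+\sqrt{NV}G$ is at most $E|S_1^*-C|^3/V$. For a discrete prior with finite entropy, optimal and greedy policies therefore both satisfy
$$
\Big|E[H(p_N)]-E\big(\imath-NC-\sqrt{NV}\,G\big)^+\Big|\le K_f .
$$
For example, a uniform prior on $\lceil e^{NC}\rceil$ points leaves an expected entropy of $\sqrt{NV/(2\pi)}+O(1)$.

### 4.4. The error term is necessary

A single atom already destroys the exact optimality of greedy policies, and the loss persists as $N\to\infty$. The next result also shows that the dependence on $\alpha$ in Theorem 3 is correct up to the factor $\ln(e/\alpha)$.

**Proposition 3.** *Fix any channel, and any prior with exactly one atom, of mass $\alpha\in(0,1/5]$. If $\pi$ maximizes the one-step information over all Borel sets at every step, then*
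$$
\liminf_{N\to\infty}\big(I_N^*-I_N(\pi)\big)\ge\alpha/10 .
$$

*Proof.* Let $x$ be the atom, so that $m_n=p_n(\{x\})$. Let $v_n$ be the posterior probability of $A_n$ given $X^*\ne x$. For any policy, the chain rule gives
$$
I_N=H_b(\alpha)-EH_b(m_N)+\sum_{n<N}E[(1-m_n)\varphi(v_n)].
$$
Since $Em_n=\alpha$, this can be written as
$$
H_b(\alpha)+(1-\alpha)NC-I_N=EH_b(m_N)+\sum_{n<N}E\big[(1-m_n)D(q_{v_n}\|q)\big]. \tag{22}
$$

Consider first a policy that always includes $x$ in $A_n$ and keeps $v_n=u^*$. Its answers are i.i.d. with density $f_1$ if $X^*=x$, and with density $q\ne f_1$ otherwise. So (22) tends to zero for this policy.

Now consider $\pi$, and let $\tau$ be the first $n$ with $m_n>1/2$. For $n<\tau$ a set of probability $u^*$ exists, so $u_n=u^*$. By (15), $(1-m_n)D(q_{v_n}\|q)$ is then the expected decrease of $\psi(m_n)$. Since $H_b\ge\psi$, the quantity (22) is at least
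$$
E\psi(m_N)+\psi(\alpha)-E\psi(m_{\tau\wedge N})\ge\psi(\alpha)-E[\psi(m_\tau);\tau<N].
$$
For $t\ge1/2$ we have $\psi(t)\le t\ln2$, and optional stopping gives $E[m_\tau;\tau<N]\le\alpha$. So (22) is at least $\alpha(1-\alpha-\ln2)\ge\alpha/10$ for every $N$. ∎

## 5. The Constant Term for Symmetric Channels

Call the channel *symmetric* if $f_1(y)=f_0(\bar y)$ for an involution $y\mapsto\bar y$ that preserves the reference measure. Examples are the binary symmetric channel, the binary erasure channel, and normal channels with a common covariance. For these channels we identify $I_N^*-\Gamma_N$ up to a vanishing error.

Here $u^*=1/2$. Under every policy, the variables $\eta_n=(2Z_n-1)h(Y_{n+1})$ are i.i.d. and independent of $X^*$, and $S_N=\sum_{n<N}\ln(1+\eta_n/2)$. Let
$$
\Theta=\big(|h(Y_1)|,\dots,|h(Y_N)|\big),\qquad \varepsilon=P(S_N<\imath\mid\Theta).
$$
The vector $\Theta$ records the reliabilities of the answers. The joint law of $(\imath,S_N,\Theta)$ does not depend on the policy. For the binary symmetric channel, $\varepsilon$ is simply the number $P(S_N^*<\imath)$.

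**Theorem 4.** *For a symmetric channel with $V>0$, every prior and every $N\ge2$,*
$$
0\le\Gamma_N+E\Big[\varepsilon\ln\frac1\varepsilon\Big]-I_N^*\le K_f\frac{(\ln N)^2}{\sqrt N}.
$$
*The same holds with $I_N^*$ replaced by the supremum over non-adaptive policies.*

*Proof.* Let $B=\{S_N<\imath\}$. Under any policy, $\Theta$ has the same law as under $Q$, so $E[L_N^{-1}\mid\Theta]\le1$. The proof of (1), applied conditionally on $\Theta$, gives
$$
E[-\ln L_N;B]\le E[\varepsilon\ln(1/\varepsilon)].
$$
Using $i_N\le\imath$ off $B$ proves the first inequality.

For the second, use the random design and the notation of (20), so that $B=\{\zeta<1\}$. Given $Y$, the $\eta_n$ are independent of each other and of $\imath$. They equal $\pm|h(Y_{n+1})|$ with probabilities $\frac12\pm\frac14|h(Y_{n+1})|$. Hence $P(B\mid Y)=\varepsilon$.

Put $\nu=E[\zeta^{-1}1_{\{\zeta\ge1\}}\mid Y]$. By (21),
$$
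E[i_N;B^c]\ge E[\imath;B^c]-E\nu. \tag{23}
$$

It remains to bound $\ln L_N$ on $B$. The product in (20) is the density of the law of $Z$ given $Y$ with respect to the uniform law, evaluated at the membership vector of $x$. Given $(X^*,Z,Y)$, that vector is uniform for each $x\ne X^*$. So for any measurable $\vartheta\ge0$,
$$
E\Big[\sum_{x\ne X^*}\zeta_x\vartheta(\zeta_x)\,\Big|\,X^*,Z,Y\Big]\le E\big[\vartheta(\zeta)1_{\{\imath<\infty\}}\mid Y\big]. \tag{24}
$$

Let $L'=1-\alpha+\sum_{x\ne X^*}\min\{\zeta_x,1\}$. If $\zeta_x>1$ for some $x\ne X^*$, then $L'\ge1$. Therefore
$$
\ln L_N\le\ln(\zeta+L')+\ln\Big(1+\sum_{x\ne X^*}(\zeta_x-1)^+\Big)\le\ln(\zeta+L')+\sum_{x\ne X^*}(\ln\zeta_x)^+ .
$$
By (24), $E[L'\mid X^*,Z,Y]\le\varepsilon+\nu$, and the last sum has mean at most $E[\zeta^{-1}\ln\zeta;\zeta\ge1]$. Jensen's inequality now gives
$$
E[\ln L_N;B]\le E[\ln(\zeta+\varepsilon+\nu);B]+E[\zeta^{-1}\ln\zeta;\zeta\ge1].
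$$
Moreover $\zeta+\varepsilon+\nu\le(\varepsilon+\nu+1/N)(1+N\zeta)$, and
$$
E[\ln(\varepsilon+\nu+1/N);B]=E[\varepsilon\ln(\varepsilon+\nu+1/N)]\le E[\varepsilon\ln\varepsilon]+E\nu+1/N.
$$
Together with (23), this shows that the average value of the random design falls short of $\Gamma_N+E[\varepsilon\ln(1/\varepsilon)]$ by at most
$$
\frac1N+E\Big[\frac{2+\ln\zeta}{\zeta};\zeta\ge1\Big]+E[\ln(1+N\zeta);\zeta<1]. \tag{25}
$$

The Kolmogorov–Rogozin inequality [15] states that a sum of $N$ non-degenerate i.i.d. variables lies in any unit interval with probability $O(N^{-1/2})$, with a constant depending only on their law. Since $\imath$ is independent of $S_N$, the same bound holds for $\ln\zeta=S_N-\imath$. So (25) is at most
$$
\frac1N+\frac{K_f}{\sqrt N}\sum_{k\ge0}\Big((k+3)e^{-k}+\ln(1+Ne^{-k})\Big)\le K_f\frac{(\ln N)^2}{\sqrt N}.
$$
Some design does at least as well as the average, which proves both remaining claims. ∎

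For these channels the benefit of adaptivity thus tends to zero, uniformly in the prior. By Proposition 3, the cost of being greedy does not.

## 6. Conclusion

We have extended the solution of twenty questions with entropy loss from priors with a density to all priors. The value $NC$ is replaced by $E\min\{\imath,S_N^*\}$. Greedy policies, including probabilistic bisection, lose at most an absolute constant at every horizon, and some loss is unavoidable for every channel.

Several questions remain. We have not optimized $K$, and the value given by our proofs is large. We do not know whether the factor $\ln(e/\alpha)$ in Theorem 3 is needed. Finally, we have found the constant term only for symmetric channels. For other channels the policy can influence the variance of $S_N$, and it would be interesting to know whether adaptivity then keeps an advantage as $N\to\infty$.
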